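# Chaos in Quasi-static Planar Sliding Using Friction Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat object on a table is driven by a friction patch moving with a constant twist. We show that this inertia-free system can be chaotic, which limits how far the fixed-point analysis of Ghazaei Ardakani, Bimbo and Prattichizzo can be extended. The limit surfaces are assumed constant, and the top face large enough to carry the patch. In the ellipsoidal model, some patch and constant twist give well-posed dynamics with positive topological entropy if and only if the support is anisotropic. For exact isotropic Coulomb friction with bounded pressure, chaos is possible whenever the two principal second moments of the pressure differ. If the pressure has a rotational symmetry, as for a square, chaos is possible if and only if the pressure is not radial. For a uniformly loaded rectangle of aspect ratio above $\sqrt{7/6}$, a tuned input gives more than one bit of entropy per revolution of the hand. The constructions use a sufficiently small patch that is too weak to translate the object. We do not claim that the chaotic motions have positive measure.

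## 1 Introduction

A finger pressed lightly on a book may be unable to drag it and still be able to turn it. Near the middle of the cover the finger only slips, while farther out it has enough leverage to make the book pivot. Suppose the finger traces the same circle again and again, slowly and with a constant load. Since there is no inertia and no stored energy, one might expect the book to come to rest or settle into a regular motion.

Frictional contacts are described by limit surfaces (Goyal et al., 1991), often approximated by ellipsoids (Howe and Cutkosky, 1996). For a point contact that does not slip, Mason (1986) determined the sense of rotation, and Huang et al. (2017) gave motion bounds that guarantee convergence under pulling.

Ghazaei Ardakani et al. (2019) coupled two ellipsoidal limit surfaces, one for the patch and one for the support. They obtained a system with sticking, slipping and pivoting modes, and proved that its velocity is unique under a rank condition. For constant twists they located its fixed-points and studied their local stability. Yi and Fazeli (2023) used two limit surfaces to plan motions without slip. Özcan et al. (2026) analyzed the loads at which a top contact can pivot an object but cannot translate it, which is the regime considered here. These works do not address recurrent motion.

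Chaos is known in dry-friction systems with inertia (Begun and Kryzhevich, 2013), including ones that lose uniqueness of solutions (Szalai and Jeffrey, 2014). The closest relative of our mechanism is the magnetic billiard, in which a particle moves on circular arcs between reflections (Robnik and Berry, 1985). Berglund and Kunz (1996) expanded its map near grazing. They observed chaos numerically when the radius of the arcs lies between the extreme radii of curvature of the wall. Our proofs use the path-stretching form of topological horseshoes (Kennedy and Yorke, 2001; Papini and Zanolin, 2004).

This article determines exactly which ellipsoidal supports admit chaos under a constant twist, gives corresponding results for exact Coulomb friction, and bounds from below the information needed for prediction. To our knowledge, chaos has not previously been proved for quasi-static sliding with a top contact.

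## 2 Modelling

We make the following assumptions:

- The object is rigid and the motion is quasi-static.
- The limit surface of the support is fixed in the object, and that of the patch is fixed in the hand.
- Each contact is ellipsoidal or of Coulomb type, as defined below.
- The top face contains the region visited by the patch.

### 2.1 Summary of nomenclature

Vectors are expressed in the object frame, whose origin is the center of pressure (COP) of the support.

| Symbol | Meaning |
|---|---|
| $J$ | rotation by $\pi/2$, so that $r\times f=Jr\cdot f$ |
| $m(\varphi),\ e(\varphi)$ | $(\cos\varphi,\sin\varphi)$ and $Jm(\varphi)$ |
| $\xi=(v,\omega),\ \eta$ | twists of the object and of the hand |
| $D_A,\ D_B$ | dissipation at the support and at the patch |
| $K_A$ | convex body bounded by the support's limit surface |
| $F,\ a$ | force limit and radius of the patch |
| $r$ | position of the patch center |
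| $L,\ o$ | radius and center of the circle traced by the hand |

### 2.2 Preliminaries

The dissipation of a contact is the support function of its limit surface. The ellipsoidal and Coulomb types are
$$
D(\xi)=\sqrt{\xi^TA^{-1}\xi},\qquad D(v,\omega)=\int|v+\omega Jz|\,d\mu(z). \tag{1}
$$
In a suitable frame at the COP, $A=\operatorname{diag}(A_1,A_2,A_3)\succ0$ (Ghazaei Ardakani et al., 2019). The ellipsoid is *isotropic* if $A_1=A_2$. The measure $\mu$ is the pressure times the friction coefficient. It has bounded density, compact support and centroid zero.

In both cases $D$ is a norm with $D(v,\omega)\ge D(v,0)$. Away from zero it is $C^2$, with a Hessian of rank two. For the Coulomb type, write
$$
D=|\omega|V(Jv/\omega),\qquad V(P)=\int|z-P|\,d\mu(z).
$$
The Hessian of $|z-P|$ is locally integrable, so $V$ is $C^2$ with positive definite Hessian. Near a unit translation $v$ the integrand in (1) is smooth. At that translation the second variation is $\int(\Delta v\cdot Jv+\Delta\omega\,v\cdot z)^2d\mu$, which has rank two.

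A *circular patch* of force $F$ and radius at most $a$ has a rotation-invariant dissipation satisfying
$$
F|v|\le D_B(v,\omega)\le F\sqrt{|v|^2+a^2\omega^2}. \tag{2}
$$
This includes a Hertzian contact and its ellipsoidal approximation. The point finger $D_B=F|v|$ is used only as a limit in the proofs.

## 3 Dynamical system

Let $\hat D_B$ be the patch dissipation transported to the object frame. Force balance and normality to the two limit surfaces are the optimality conditions of
$$
\min_\xi\ D_A(\xi)+\hat D_B(\eta-\xi). \tag{3}
$$
For ellipsoids this is the model of Ghazaei Ardakani et al. (2019).

In our constructions a circular patch travels counterclockwise on a circle of radius $L$ at unit angular rate, and spins at rate $\omega_h\in\{0,1\}$. The case $\omega_h=1$ is a constant twist. The case $\omega_h=0$ is a hand that keeps its orientation. If the patch velocity is $Le(\psi)$, the second term of (3) is $D_B(Le(\psi)-v-\omega Jr,\ \omega_h-\omega)$, and
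$$
\dot r=Le(\psi)-v-\omega Jr,\qquad \dot\psi=1-\omega. \tag{4}
$$
The center $o=r-Lm(\psi)$ is constant while the object rests.

For any patch and $\eta\ne0$, call a state *regular* if $\nabla D_A(\eta)\ne\nabla\hat D_B(\eta)$. By Euler's identity, $D_A(\eta)\neq\hat D_B(\eta)$ is sufficient. For ellipsoids, so is the full-rank condition of Ghazaei Ardakani et al., which excludes tangent limit surfaces.

**Proposition 1.** *On the open set of regular states, the minimizer of (3) is unique and locally Lipschitz.*

*Proof.* Write the two limit bodies as $\mathcal H_A\le1$ and $\mathcal H_B\le1$ using their squared gauges. These are $C^2$ with positive definite Hessians away from zero. By duality, the transmitted wrench $w$ maximizes $\eta\cdot w$ on the intersection of the bodies. It is unique and continuous in the state, and
$$
\eta=k_1\nabla\mathcal H_A(w)+k_2\nabla\mathcal H_B(w),\qquad \xi=k_1\nabla\mathcal H_A(w),\qquad k_1,k_2\ge0.
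$$
If both constraints were active with parallel gradients, then $w=\nabla D_A(\eta)=\nabla\hat D_B(\eta)$. Thus the active gradients are independent, and the multipliers are unique and continuous. The implicit function theorem gives a $C^1$ solution for each locally possible active set. A continuous selection from finitely many $C^1$ functions is locally Lipschitz. ∎

We call the system *chaotic* if its flow has positive topological entropy on a compact invariant set of regular states. A support *admits chaos* if this happens for some patch and some constant twist.

On a compact forward-invariant set with $\dot\psi>0$, the *entropy per revolution* is that of the map advancing $\psi$ by $2\pi$. If it is positive and the states are regular, the system is chaotic. Indeed, restriction to the maximal invariant subset preserves entropy, and a suspension of a positive-entropy homeomorphism has positive entropy, by the variational principle and Abramov (1959).

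## 4 Properties of the solution

### 4.1 Rotation-invariant supports

**Theorem 1.** *Suppose $D_A$ is invariant under all rotations about the COP. For any patch and any nonzero constant twist, the entropy is zero on every compact invariant set of regular states. The same holds for (4) with $\omega_h=0$.*

*Proof.* Use the hand frame, or the frame $(m(\psi),e(\psi))$ in the second case. Problem (3) then depends only on the position of the COP. This position obeys an autonomous, locally Lipschitz planar equation. After a cutoff outside the compact set, the equation defines a flow on the sphere. Every continuous flow on a compact surface has zero entropy (Young, 1977).

The remaining coordinate is an angle, and the flow acts by rotations between these circular fibers. The entropy of a compact extension is at most that of the base plus the supremum of the fiber entropies (Bowen, 1971, Theorem 17). Both are zero. ∎

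### 4.2 A criterion for chaos

Let $F_0=\min_{|v|=1}D_A(v,0)$ and fix $0<F<F_0$. For $|f|<F_0$, let $T(f)>0$ be the largest moment with $(f,T(f))\in K_A$. The Hessian of $T$ is negative definite. Define
$$
d(\varphi)=\frac{T(Fe(\varphi))}{F},\qquad \rho=d+d'',\qquad \Gamma=d\,m+d'e .
$$
Since $r\times e(\varphi)=r\cdot m(\varphi)$, a point finger cannot move the object from the interior of the convex set
$$
\Omega=\{r:\ r\cdot m(\varphi)\le d(\varphi)\text{ for all }\varphi\}.
$$
The envelope $\Gamma$ satisfies $\Gamma'=\rho e$, so $\rho$ is its signed radius of curvature. Let $\ell>0$ be the inradius of $\Omega$.

**Theorem 2.** *Suppose $T$ is smooth near $|f|=F$ and $\rho$ is not constant. Then the interval*
$$
\max(0,\min\rho)<L<\ell \tag{5}
$$
*is nonempty. For almost every such $L$, every sufficiently small circular patch of force $F$, and $\omega_h\in\{0,1\}$, all states of (4) are regular and the system is chaotic. By taking the patch small enough, the chaotic motions can be kept with $r$ in any prescribed neighborhood of $\Omega$.*

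In these motions the circle of the hand protrudes slightly from $\Omega$. Each encounter with the boundary nudges the object, so that $o$ creeps along an arc. The number of nudges needed to finish the arc is very sensitive to the depth of the protrusion. The last nudge sets the depth for the next arc.

To make this precise, put
$$
G(o,\varphi)=o\cdot m(\varphi)+L-d(\varphi),\qquad Z=\{o:G(o,\cdot)\le0\},\qquad c=\Gamma-Lm .
$$
Thus $Z$ is the set of centers of discs of radius $L$ contained in $\Omega$, and $c'=(\rho-L)e$.

**Lemma 1.** *Under the hypotheses of Theorem 2, interval (5) is nonempty. For almost every $L$ in it, $\partial Z$ is a finite cycle of arcs $c([\alpha_i,\beta_i])$ with at least one corner, and $\rho>L$ on these closed intervals. Listing the arcs clockwise and lifting the angles,*
$$
c(\alpha_i)=c(\beta_{i+1}),\qquad 0<\alpha_i-\beta_{i+1}<\pi .
$$
*Modulo $2\pi$, the only zero of $G(c(\sigma),\cdot)$ is $\sigma$ when $\alpha_i<\sigma<\beta_i$. At the corner $c(\alpha_i)$ the zeros are $\alpha_i$ and $\beta_{i+1}$.*

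*Proof.* The function $d-\min\rho$ has a continuous, nonnegative radius of curvature that is not identically zero. It is therefore the support function of a convex set with interior. Hence $\ell>\min\rho$.

Exclude the critical values of $\rho$, which form a null set by Sard's theorem. Let $o\in\partial Z$ and $G(o,\varphi)=0$. Then $G_\varphi=0$, so
$$
o=c(\varphi),\qquad G_{\varphi\varphi}=L-\rho,\qquad G_{\varphi\varphi\varphi}=-\rho' .
$$
As $\varphi$ is a maximum and $L$ is not critical, $\rho(\varphi)>L$. The zeros $\varphi_j$ are thus nondegenerate and finite in number.

Locally, $Z$ is defined by requiring the corresponding local maxima of $G$ to be nonpositive. Their gradients in $(o,L)$ are $(m(\varphi_j),1)$, and any three are independent. So the pairs $(o,L)$ with three or more zeros are isolated. Exclude these countably many values of $L$ too.

A point with one zero lies on a smooth arc. A point with two zeros is an isolated corner; the zeros are not antipodal because $Z$ has interior. If there were no corner, every direction would occur as a zero, giving $\min\rho>L$. ∎

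Near each arc use normal coordinates $o=c(\sigma)+Hm(\sigma)$. Here $\sigma$ ranges over a compact interval $I_i$ that contains $[\alpha_i,\beta_i]$ in its interior and on which $\rho>L$. The *depth* $H$ is the local maximum of $G(o,\cdot)$, attained at $\sigma$. For a small fixed $\varepsilon_0>0$, an *encounter* is the motion from $\psi=\sigma-\varepsilon_0$ to $\psi=\sigma+\varepsilon_0$.

**Lemma 2.** *There are $C,H_*>0$ with the following property. Given $0<H_-<H_+\le H_*$, for every sufficiently small patch an encounter defines a continuous map $(\sigma,H)\mapsto(\sigma',H')$ on $I_i\times[H_-,H_+]$, and*
$$
\sqrt H/C\le\sigma-\sigma'\le C\sqrt H,\qquad |\log(H'/H)|\le C(\sigma-\sigma'). \tag{6}
$$
*During the encounter, $\dot\psi\ge1/C$ and $o$ moves by at most $C\sqrt H$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.*

**Regularity.** If $\omega_h=0$, then $D_A(\eta)\ge F_0L>FL=\hat D_B(\eta)$. If $\omega_h=1$, then $\eta=(-Jo,1)$. Pair it with $(Fe(\varphi),Fd(\varphi))\in K_A$ and average over $\varphi$. Since the mean of $d$ is at least $\ell$, for small $a$ we obtain
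$$
D_A(\eta)\ge F\ell>F\sqrt{L^2+a^2}\ge\hat D_B(\eta).
$$

**Rest between encounters.** Take $\varepsilon_0$ below a quarter of every corner angle $\alpha_i-\beta_{i+1}$. There is $c_0>0$ such that
$$
G(c(\sigma)+Hm(\sigma),\varphi)\le H-c_0\min(\sigma-\alpha_i,\ \beta_i-\sigma) \tag{7}
$$
whenever $H\ge0$, $\sigma\in[\alpha_i,\beta_i]$, and $\varphi$ has circular distance at least $\varepsilon_0$ from $\sigma$. It suffices to check $H=0$. Near $(\sigma,\varphi)=(\alpha_i,\beta_{i+1})$, use $G(c(\alpha_i),\varphi)\le0$ and
$$
\partial_\sigma G(c(\sigma),\varphi)=(\rho(\sigma)-L)\sin(\varphi-\sigma)<0 .
$$
The other end is symmetric. Elsewhere $G$ is bounded away from zero by Lemma 1.

Fix $h>0$. Suppose $o$ is near $Z$ and $G(o,\psi)\le-h$. Then
$$
r\cdot m(\psi)\le d(\psi)-h,\qquad r\cdot m(\psi)+d(\psi+\pi)=2L-G(o,\psi+\pi)\ge L .
$$
So the wrench of the force $Fe(\psi)$ at $r$ lies uniformly inside $K_A$. By (2), the wrench of a slipping patch tends to this wrench as $a\to0$. The object is therefore exactly at rest when $a$ is small.

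**Passage along one arc.** Let $(\sigma_j,H_j)$ be iterates of the encounter map in $I_i$. Summing (6) gives a constant $C_1\geq1$ with
$$
\frac1{C_1}\le\frac{H_j}{H_0}\le C_1,\qquad
\frac1{C_1}\le\frac{\sigma_j-\sigma_k}{(k-j)\sqrt{H_0}}\le C_1\quad(j<k). \tag{8}
$$
Let $l_-$ and $l_+$ be the least and greatest of the lengths $\beta_i-\alpha_i$. Set
$$
M=\Big(\frac{8C_1^2l_+}{l_-}\Big)^2,\qquad n=\Big\lfloor\frac{l_-}{4C_1\sqrt h}\Big\rfloor .
$$
We choose $h$ small, and then $a$ small enough for the preceding step and for Lemma 2 on $[h/C_1,C_1Mh]$. Define
$$
B_i=\{|\sigma-\beta_i|\le h^{3/4},\ h\le H\le Mh\},
$$
with each point taken at $\psi=\sigma-\varepsilon_0$. A *crossing path* runs in $B_i$ from $H=h$ to $H=Mh$.

We claim that for either $N\in\{n,2n\}$, every crossing path of $B_i$ has a subpath that the flow carries, in $N$ encounters, onto a crossing path of $B_{i+1}$.

At $H_0=h$, (8) gives $\sigma_0-\sigma_N\le l_-/2$. At $H_0=Mh$, we have $N\sqrt{H_0}/C_1\ge(2-o(1))l_+$, so the iterates pass $\alpha_i-h^{3/4}$ before step $N$. Follow the path from its first end until $\sigma_N$ first equals $\alpha_i-h^{3/4}$. All $N$ iterates exist up to that point. Hence on some subpath $\sigma_N$ runs from $\alpha_i+h^{3/4}$ to $\alpha_i-h^{3/4}$, staying between these values.

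Let $(\tilde\sigma,\tilde H)$ be the coordinates of the $N$th iterate relative to the next arc. Since $\nabla_o\tilde H=m(\tilde\sigma)$, on this subpath
$$
\tilde H=(\rho(\alpha_i)-L)\sin(\alpha_i-\beta_{i+1})\,(\alpha_i-\sigma_N)+O(h).
$$
Thus $\tilde H$ runs from a negative value to a value above $Mh$. Restrict to a subpath on which it crosses $[h,Mh]$ and stays in that interval. There $\sigma_N-\alpha_i=O(h)$, so $o$ is within $O(h)$ of the corner and $\tilde\sigma-\beta_{i+1}=O(h)$. The image is a crossing path of $B_{i+1}$.

It remains to check that the flow follows these iterates. For $0<j<N$, the angle $\sigma_j$ is at least $\sqrt h/C_1-h^{3/4}$ from both ends of the arc, while $H_j=O(h)$. By (7), the object rests until the next encounter. After encounter $N$, the angle $\psi$ runs from $\sigma_{N-1}+\varepsilon_0$ to $\tilde\sigma+2\pi-\varepsilon_0$. This range stays away from both zeros at the corner, so the object rests there too. The claim follows.

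**Entropy.** Nested subpaths give a trajectory for every sequence of encounter counts in $\{n,2n\}^{\mathbb N}$. On the closure of these trajectories $\dot\psi$ is positive, and $r$ is within $O(\sqrt h)$ of $\Omega$.

Compare two trajectories on the first arc where their counts differ. After $n$ encounters on it, one has $o$ within $O(h)$ of a corner. By (8), the other is separated from every corner by a distance independent of $h$. Their values of $\psi$ at these moments differ by a bounded amount, and $o$ moves only $O(\sqrt h)$ per revolution. They are therefore separated at a common value $\psi\in2\pi\mathbb Z$.

The first $j$ choices give $2^j$ uniformly separated orbits within $2nj+O(1)$ revolutions. The entropy per revolution is at least $(\log2)/(2n)$. ∎

### 4.3 Which supports admit chaos

**Corollary 1.** *An ellipsoidal support admits chaos if and only if $A_1\ne A_2$. If $A_1>A_2$, the conclusion of Theorem 2 holds for every $0<F<A_1^{-1/2}$ and every $L\in(q^2/p,\ q)$, where*
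$$
p^2=\frac{F^{-2}-A_2}{A_3},\qquad q^2=\frac{F^{-2}-A_1}{A_3}.
$$

*Proof.* Necessity is Theorem 1. For sufficiency, $d^2=p^2\cos^2\varphi+q^2\sin^2\varphi$, so $\Omega$ is an ellipse with $\ell=q$. The critical values of $\rho$ are $q^2/p$ and $p^2/q$. No circle is tangent to this ellipse at three points. Hence Lemma 1 excludes no $L$ in the stated interval. ∎

For example, $A=\operatorname{diag}(1.1,1,1)$ and $F^{-2}=1.2$ allow every $L\in[0.23,0.31]$.

**Corollary 2.** *Suppose a Coulomb support $\mu$ is invariant under some nontrivial rotation about its COP. It admits chaos if and only if $\mu$ is not radial. In that case the patch can be kept arbitrarily close to the COP.*

*Proof.* Necessity is Theorem 1. For sufficiency, normalize $\mu$ to mass one. Rotation about $P$ requires the force $f=-J\nabla V(P)$, and $T(f)=V(P)+P\times f$. The map $P\mapsto f$ is a diffeomorphism onto the open unit disc. Since $V$ is analytic outside the support of $\mu$, $T$ is analytic on some annulus $F_1<|f|<1$.

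If $\rho$ is constant, then $d$ is a constant plus a first harmonic, and the symmetry removes the harmonic. Suppose this happens for all $F$ near one. Then $T$ is radial on an annulus, so $V$ is radial for large $|P|$. In complex notation,
$$
V(P)=|P|\sum_{j,k\ge0}(-1)^{j+k}\binom{1/2}{j}\binom{1/2}{k}P^{-j}\bar P^{-k}\int z^j\bar z^k\,d\mu .
$$
None of the binomial coefficients vanishes, so all moments with $j\ne k$ vanish. Then $\mu$ has the same moments as each of its rotations, and is radial.

For nonradial $\mu$, Theorem 2 therefore applies with $F$ arbitrarily close to one. As $F\uparrow1$, the compact sets $\Omega$ decrease to $\{0\}$, because a wrench of $K_A$ with unit force has zero moment. ∎

## 5 A lower bound for prediction

The entropy bound in the proof of Theorem 2 is small. A different construction gives an explicit rate when the patch is almost strong enough to translate the object. Let $F=1-\delta^2/2$ and consider either of two supports:

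1. A Coulomb support of mass one with covariance matrix $\operatorname{diag}(q^2,p^2)$, where $p>q$. No symmetry is required.
2. The ellipsoid $A^{-1}=\operatorname{diag}(1-\delta^2/2,\ 1+\delta^2/2,\ 1)$. Here set $p^2=3/2$ and $q^2=1/2$.

**Theorem 3.** *Let $\mathcal G$ be a finite set of at least two integers $k$, each satisfying*
$$
k=3\qquad\text{or}\qquad 6(p^2-q^2)(k-3)>q^2 .
$$
*For every sufficiently large $\Lambda$ there is $\delta_0>0$ with the following property. Let $0<\delta<\delta_0$, $L=\delta\Lambda$ and $\omega_h\in\{0,1\}$, and let the circular patch satisfy $a(\omega_h+\delta^2)\le\delta_0\delta^2$.*

*Then all states are regular. For every infinite set $\mathcal S=\{0=j_0<j_1<\cdots\}$ with gaps in $\mathcal G$, there is a trajectory with $|r|=O(\delta)$ such that, at $\psi=\pi/4+j\pi$ with $j\ge0$,*
$$
r\cdot m(\psi)<-q\delta\quad(j\in\mathcal S),\qquad r\cdot m(\psi)>q\delta\quad(j\notin\mathcal S).
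$$
*The entropy per revolution is at least $2\log\nu$, where $\nu>1$ solves $\sum_{k\in\mathcal G}\nu^{-k}=1$.*

*Proof.* See Appendix B, which uses Lemma 3 below. ∎

The sign of $r\cdot m(\psi)$ tells on which side of the patch's line of motion the COP lies. Theorem 3 prescribes this side at every half revolution.

**Corollary 3.** *Every Coulomb support with unequal principal second moments admits chaos. If their ratio exceeds $7/6$, a suitable patch and constant twist give entropy per revolution above $\log2$. The same rate occurs for ellipsoidal supports arbitrarily close to isotropy.*

*Proof.* For the first statement take $\mathcal G=\{3,k\}$ with $k$ large. If $p^2/q^2>7/6$, as also holds in case 2, take $\mathcal G=\{3,\dots,8\}$. Since $\sum_{k=3}^82^{-k/2}>1.05$, we have $\nu>\sqrt2$. ∎

The proof of Theorem 3 reduces (4) to an oscillator. Put
$$
r=\delta x,\qquad y=-x\cdot m(\psi),\qquad s(t)=\sqrt{p^2\cos^2t+q^2\sin^2t}.
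$$

**Lemma 3.** *Fix $\Lambda$, and let $\delta\to0$ with $L=\delta\Lambda$ and $a(\omega_h+\delta^2)=o(\delta^2)$. Use $t=\psi$ as time. On bounded intervals, trajectories with bounded initial $x$ have uniformly convergent subsequences. Each limit satisfies $y'=-x\cdot e(t)$ and*
$$
y''+y=-\Lambda\chi,\qquad \chi\in[0,1],\qquad
\chi=\begin{cases}1,&|y|<s(t),\\0,&|y|>s(t).\end{cases} \tag{9}
$$

*Proof.* Let $D_*(u)=\min_\omega D_A(u-\omega Jr,\omega)$. Take $u=e(\varphi)$ and $\omega=\delta\zeta$. In the two cases, Taylor expansion shows that $(D_A-1)/\delta^2$ converges locally uniformly to
$$
-\zeta\,x\cdot m(\varphi)+\tfrac12\zeta^2s(\varphi)^2
\qquad\text{or}\qquad
-\zeta\,x\cdot m(\varphi)+\tfrac12\zeta^2+\tfrac14\cos2\varphi .
$$
By convexity in $\zeta$, the minima and minimizers converge too. Hence, uniformly for bounded $x$,
$$
D_*(e(\varphi))=F+\delta^2b(x,\varphi)+o(\delta^2),
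$$
where $b$ is continuous and has the sign of $s(\varphi)^2-(x\cdot m(\varphi))^2$.

Let $\delta u$ be the velocity of the object at the patch center. Comparing with $\xi=0$ in (3) gives $u=O(1)$ and $\omega=O(\delta)$. Next test (3) with $u=\lambda\Lambda e(\psi)$, for fixed $0\le\lambda<1$, and with the angular velocity that realizes $D_*(\delta u)$, which is $O(\delta^2)$. By (2), the value divided by $\delta$ is at most
$$
F\Lambda+\delta^2\lambda\Lambda\,b(x,\psi)+o(\delta^2).
$$
The lower bound in (2) now shows that the true minimizer satisfies
$$
F\big(|u|+|\Lambda e(\psi)-u|-\Lambda\big)+\delta^2|u|\,b(x,\arg u)
\le\delta^2\Lambda\min(b(x,\psi),0)+o(\delta^2).
$$
The first term is nonnegative. Every limit of $u$ is therefore $\lambda\Lambda e(\psi)$, with $0\le\lambda\le1$ and $\lambda b\le\min(b,0)$. So $\lambda=0$ when $b>0$, and $\lambda=1$ when $b<0$.

These limiting velocity sets are bounded and convex and have closed graph, and $\dot\psi\to1$. The Arzelà–Ascoli theorem gives limits with $x'=\Lambda\chi e(t)$, where $\chi=1-\lambda$. Differentiating $y$ twice gives (9). ∎

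## 6 Discussion

The results leave the local theorems of Ghazaei Ardakani et al. intact and limit their global extension. For no anisotropic ellipsoidal support can the bounded responses to all patches and constant twists be reduced to fixed-points, periodic orbits and quasi-periodic motions. By Corollary 3, the entropy per revolution also has no bound, uniform in the patch and input, that tends to zero with the anisotropy.

Theorem 3 has a direct meaning for state estimation. To predict the side of the COP for $n$ revolutions, a description of the initial pose needs at least $2n\log_2\nu-O(1)$ bits in the worst case, even with an exact friction model. On these trajectories $O(n)$ bits suffice, by Proposition 1 and Gronwall's inequality. The linear order is therefore sharp.

The ellipsoidal approximation can change the qualitative behavior. Isotropic Coulomb friction is commonly represented with $A_1=A_2$, which gives zero entropy by Theorem 1. Yet a uniformly loaded square admits chaos. A uniformly loaded $15.6\times23.6$ cm rectangle, the size simulated by Ghazaei Ardakani et al., admits more than one bit per revolution.

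The thresholds on the patch radius and on $\delta$ and $\Lambda$ are not explicit. We have not treated the shift of the COP with the patch position, or chaos under straight strokes. Coulomb supports with equal principal moments and no rotational symmetry are covered only through the criterion of Theorem 2. Whether chaotic motions can occupy a set of positive measure remains open.

## 7 Conclusion

A small friction patch moving with a constant twist can drive an object chaotically, without inertia and with unique trajectories. For constant ellipsoidal limit surfaces, anisotropy of the support is necessary and sufficient for this to be possible. Under exact Coulomb friction, the shape of the pressure distribution is enough, and suitably tuned inputs impose a linear lower bound on the information needed for prediction.

## Appendix A: Proof of Lemma 2

We first treat the point finger.

**Force and velocity relations.** The force $f$ maximizes $e(\psi)\cdot f$ subject to $|f|\le F$ and $(f,r\times f)\in K_A$. It is unique and continuous in the state. Near a grazing state $r=\Gamma(\psi)$ it is close to $Fe(\psi)$, and the optimality conditions are
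$$
Le(\psi)=\omega U+kf/F,\qquad U=Jr-\nabla T(f),\qquad \dot r=kf/F. \tag{10}
$$
Here $\omega,k\ge0$. A positive $\omega$ requires $r\times f=T(f)$, and a positive $k$ requires $|f|=F$.

Put $g(r,\varphi)=r\cdot m(\varphi)-d(\varphi)$ and $R(\varphi)=d-\nabla T(Fe)\cdot e$. Differentiating $Fd=T(Fe)$ gives, at $f=Fe(\varphi)$,
$$
U\cdot m=-g_\varphi,\qquad U\cdot e=R+g,\qquad \rho=R+F\,m^T\nabla^2T\,m .
$$
Thus $R>\rho>L$. When both constraints are active, $U$ and $f$ are parallel only at a grazing state. At all other nearby states the twist is unique.

**Scaling.** Let $(\sigma,H)$ be the initial coordinates, set $\varepsilon=\sqrt H$, and write
$$
r=\Gamma(\gamma)+\varepsilon^2Wm(\gamma),\qquad \psi=\gamma+\varepsilon X .
$$
Below, $\gamma-\sigma=O(\varepsilon)$, and $\rho,R$ are evaluated at $\sigma$. Errors are uniform for $\sigma\in I_i$ and $(X,W)$ in compact sets that avoid the origin. We have
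$$
g(r,\gamma+\varepsilon Y)=\varepsilon^2(W-\rho Y^2/2)+O(\varepsilon^3), \tag{11}
$$
also after differentiation in $Y$.

For $W\le0$ the object rests. For $W>0$, put $S=\sqrt{2W/\rho}$. The two nearby zeros $\varphi_\pm$ of $g$, and the directions $e(\chi_\pm)$ of $U$ at those zeros, satisfy
$$
\varphi_\pm=\gamma\pm\varepsilon S(1+O(\varepsilon)),\qquad
\chi_\pm=\gamma\pm\varepsilon(1-\rho/R)S(1+O(\varepsilon)).
$$
There are three cases in (10).

- If $\psi\notin(\varphi_-,\varphi_+)$, then $f=Fe(\psi)$ and the object rests.
- If $\psi$ lies between $\varphi_\pm$ and $\chi_\pm$, then $f=Fe(\varphi_\pm)$. The multipliers follow by resolving $Le(\psi)$ along $e(\chi_\pm)$ and $e(\varphi_\pm)$.
- If $\psi\in(\chi_-,\chi_+)$, then $k=0$, since $k>0$ implies one of the previous cases. Hence $\omega=L/|U|$. The point of the curve $r\times f=T(f)$ with normal $e(\psi)$ depends smoothly on $(r,\psi)$, so $|U|=R+O(\varepsilon)$.

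Let $\lambda$ be $R(S-|X|)/(\rho S)$ clipped to $[0,1]$, and put $S=\lambda=0$ for $W\le0$. In all cases
$$
\omega=\lambda L/R+O(\varepsilon),\qquad k=(1-\lambda)L+O(\varepsilon).
$$
In the time $\tau=t/\varepsilon$, up to errors $O(\varepsilon)$,
$$
\begin{aligned}
X_\tau&=1-\lambda L/R-(1-\lambda)L/\rho,\\
W_\tau&=-(1-\lambda)L\operatorname{sign}(X)\max(|X|,S),\\
\gamma_\tau/\varepsilon&=(1-\lambda)L/\rho .
\end{aligned} \tag{12}
$$
This field is locally Lipschitz away from $(X,W)=(0,0)$. Moreover, $X_\tau\ge1-L/\rho>0$, and $dW/dX$ is odd in $X$.

Since $G(o,\varphi)=g(r,\varphi)+L(1-\cos(\varphi-\psi))$, maximizing with (11) gives the current normal coordinates of $o$:
$$
H_{\rm cur}=\varepsilon^2\Big(W+\frac{L\rho X^2}{2(\rho-L)}\Big)+O(\varepsilon^3),\qquad
\sigma_{\rm cur}=\gamma-\frac{\varepsilon LX}{\rho-L}+O(\varepsilon^2). \tag{13}
$$

**The encounter.** For small $\varepsilon_0$, the function $G(o,\cdot)$ is uniformly strictly concave on the encounter interval. The object therefore rests until $\psi=\sigma-K\varepsilon$, for a large constant $K$. By (13), the state is then within $O(\varepsilon)$ of $(-X_0,W_0)$, where
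$$
X_0=\frac{K(\rho-L)}{\rho},\qquad W_0=1-\frac{L\rho X_0^2}{2(\rho-L)}<0 .
$$
The solution of (12) from this point follows the parabola $W=1-L\rho X^2/(2(\rho-L))$ until $|X|=S$. This occurs with $X<0$ and $W>0$. Afterwards $W$ is nondecreasing until $X=0$, and it stays bounded because $S$ grows like $\sqrt W$. Thus the orbit avoids the origin. By symmetry it continues to $(X_0,W_0)$. Near $X=0$ it has $\lambda=1$.

By Gronwall's inequality, the actual scaled solution stays within $O(\varepsilon)$ of this one. Equations (12) and (13) give
$$
H'=H(1+O(\varepsilon)),\qquad
\sigma-\sigma'=\varepsilon\,\frac{L(1-L/R)}{\rho-L}\int\lambda\,d\tau+O(\varepsilon^2).
$$
The integral is positive and continuous in $\sigma$. At the end, $\psi=\sigma'+K\varepsilon+O(\varepsilon^2)$, so the object rests for the remainder of the encounter. This proves (6) and the bound on the motion of $o$. Also $\dot\psi\ge1-L/R-O(\varepsilon)$.

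**Small patches.** For $H\in[H_-,H_+]$, these trajectories have a compact neighborhood on which the point-finger minimizer is unique. By (2), the minimizers of (3) converge to it uniformly there as $a\to0$. The trajectories, and hence the encounter maps, converge uniformly as well. The estimates persist after enlarging $C$ by a fixed factor. Continuity follows from Proposition 1, the regularity step of Theorem 2, and $\dot\psi>0$. ∎

## Appendix B: Proof of Theorem 3

For large $\Lambda$, the boundary $y=-s$ in (9) reflects slow solutions, as in the impact-oscillator description of outer billiards (Boyland, 1996). We use faster solutions that barely reach $y=s$. The resulting large-parameter horseshoe is in the spirit of Aubry and Abramovici (1990).

### B.1 Passage below the upper boundary

Let $t_1\in(\pi/2)\mathbb Z$, $s_1=s(t_1)$ and $s_0=s(t_1-\pi/2)$. Put $\kappa=s_0^2-s_1^2\ne0$ and $\varepsilon=\sqrt{s_1/\Lambda}$. For bounded $\tau$, as $\Lambda\to\infty$,
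$$
\Lambda\big(s(t_1+j\pi+\varepsilon\tau)-s_1\big)=\kappa\tau^2/2+o(1). \tag{14}
$$

**Lemma 4.** *Suppose a solution of (9) crosses $y=s$ downward at $t_1+\varepsilon\tau$, with relative speed $v>0$. Fix $N\ge1$ and put*
$$
V_j=v^2-2\kappa j(2\tau+3j).
$$
*If $V_j<0$ for $0<j<N$ and $V_N>0$, then for large $\Lambda$ the solution next meets $y=s$ at*
$$
t_1+N\pi+\varepsilon(\tau+3N+o(1)),
$$
*with upward relative speed $\sqrt{V_N}+o(1)$. All its contacts with $y=\pm s$ up to that time are transversal. The estimates are uniform on compact sets of $(\tau,v)$ satisfying the hypotheses.*

*Proof.* Consider $y''+y=-\Lambda\mathbf 1_{\{y>-s\}}$, which agrees with (9) below $y=s$. Near $t_1+j\pi$ use $Y=y/s_1$ and the time $u=(t-t_1-j\pi)/\varepsilon$. The limiting equation is $Y_{uu}=-\mathbf 1_{\{Y>-1\}}$.

The first limiting arc is $Y=1-(u-\tau)^2/2$. It crosses $-1$ at $u=\tau+2$ with slope $-2$. The solution then follows a negative half-wave of a sinusoid, of amplitude $(2+o(1))\sqrt{s_1\Lambda}$. By convexity this half-wave stays below $-p$ between sufficiently large scaled windows.

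A sinusoid changes sign after time $\pi$. In the next window it therefore converges to $Y=1+2(u-\tau-2)$, which reaches $-1$ at $u=\tau+1$. The next parabola has its apex at $u=\tau+3$. By induction, the $j$th return to $y>-s$ has limiting entry, apex and exit times $\tau+3j-2$, $\tau+3j$ and $\tau+3j+2$.

To decide whether an apex reaches $y=s$, use the energy
$$
E=\tfrac12(y'^2+y^2)+\Lambda\max(y+s,0),\qquad E'=\Lambda s'\mathbf 1_{\{y>-s\}} .
$$
Set $\tilde E=E-2\Lambda s-s_1^2/2$. Initially $\tilde E=v^2/2+o(1)$. By (14), between apexes at scaled times $u$ and $u+3$, its change tends to
$$
\frac\kappa2\big[(u+2)^2-u^2+(u+3)^2-(u+1)^2\big]-\kappa\big[(u+3)^2-u^2\big]=-\kappa(2u+3).
$$
Summation gives $\tilde E=V_j/2+o(1)$ at the $j$th apex.

On each return, $y-s$ is strictly concave. At its maximum, $y'=o(1)$ and $y=s_1+o(1)$, so
$$
\Lambda\max(y-s)=V_j/2+o(1).
$$
The returns with $j<N$ thus stay strictly below $s$. The $N$th crosses $s$ at a time $O(1/\Lambda)$ before its maximum. There $\tilde E=y'^2/2+o(1)$, which gives the stated speed. ∎

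### B.2 Crossing boxes

Let $t_0=t_1-\pi/2$. Describe a state at time $t_0+\pi/4$ by the coefficients $(P,Q)$ of the sinusoid
$$
y=P\cos(t-t_0)+Q\sin(t-t_0)
$$
through it. For $(P,Q)=(s_0,s_1)$,
$$
y^2-s^2=2s_0s_1\sin(t-t_0)\cos(t-t_0).
$$
This sinusoid lies above $s$ between simple crossings at $t_0$ and $t_1$. Nearby sinusoids do the same between nearby crossings, so they solve (9) there.

Call $N$ *allowed at $t_0$* if $N=1$, or if $s_1=p$ and $6(p^2-q^2)(N-1)>q^2$. For the finitely many allowed values needed below, define
$$
B(t_0,N)=\Big\{|P-s_0|\le\frac K{\sqrt\Lambda},\quad Q=s_1+s_0\varepsilon\tau,\quad \Big|\tau+\frac{3N}2\Big|\le\theta\Big\}.
$$
A crossing path of this box joins the two faces on which $\tau$ is extreme.

Solutions from the box cross $y=s$ downward at $t_1+\varepsilon(\tau+o(1))$, with speed $s_0+o(1)$. For $v=s_0$ and $\tau=-3N/2$,
$$
V_j=s_0^2+6\kappa j(N-j).
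$$
This is negative for $0<j<N$ and equals $s_0^2$ for $j=N$. For small fixed $\theta$, Lemma 4 therefore applies throughout the box.

Put $t_0'=t_1+N\pi$. After re-entry into $y>s$, the coefficients relative to $t_0'$ are
$$
P'=s_1-\varepsilon\sqrt{V_N}\,(\tau+3N)+o(\varepsilon),\qquad Q'=\sqrt{V_N}+o(1),
$$
where $V_N=s_0^2-4\kappa N(\tau+3N/2)$. For small $\theta$, this sinusoid stays above $s$ until $t_0'+\pi/4$.

Choose $K$ large and then $\Lambda$ large. The whole image satisfies $|P'-s_1|<K/\sqrt\Lambda$. On the two extreme faces, $Q'-s_0$ has opposite signs and is bounded away from zero. Each box at $t_0'$ has $|Q'-s_0|=O(\Lambda^{-1/2})$. Consequently, the image of every crossing path contains a crossing path of each chosen box at $t_0'$.

For every $k\in\mathcal G$ we obtain the chain
$$
B(j\pi,1)\ \longrightarrow\ B(j\pi+3\pi/2,\ k-2)\ \longrightarrow\ B((j+k)\pi,1).
$$
At the first and last sampling times of this chain, $y=(p+q)/\sqrt2+o(1)>q$. Every intermediate time congruent to $\pi/4$ modulo $\pi$ lies well inside one of the negative half-waves of Lemma 4. There $y<-q$ for large $\Lambda$.

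### B.3 Return to the sliding system

Fix this $\Lambda$. If $\omega_h=0$, all states are regular because $F<F_0$. If $\omega_h=1$, then $D_A(\eta)$ is bounded below by a positive constant, whereas $\hat D_B(\eta)=O(\delta)$. Again all states are regular for small $\delta$.

The solutions of (9) used above meet $y=\pm s$ transversally, so their initial data determine them uniquely. There are finitely many boxes modulo $2\pi$. By Lemma 3, trajectories of (4) from these boxes converge uniformly to the corresponding solutions. For small $\delta_0$, all the strict inequalities of B.2 therefore hold for (4), whose transition maps are continuous. Nested crossing paths realize every prescribed sequence of gaps, with $x$ uniformly bounded and $\dot\psi=1+O(\delta)$.

Finally, let $w_j$ count the possible sets $\mathcal S\cap[0,j]$. For $j\ge\max\mathcal G$ we have $w_j\ge\sum_{k\in\mathcal G}w_{j-k}$, so $w_j\ge\nu^{\,j-\max\mathcal G}$ by induction. Different sets give trajectories separated by at least $2q\delta$ at some half revolution. By uniform continuity, they are also uniformly separated at a full revolution. The entropy per revolution is thus at least $2\log\nu$. ∎
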